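\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\T}{^{\sf T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\bDR}{\widehat\beta_{\sf DR}}
\newcommand{\bM}{\widehat\beta_{\sf M}}

\title{Merging Singly Robust Transfer Regression Estimators:\\
A Sharp Smoothness Threshold for Free Double Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

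\begin{document}
\maketitle

\begin{abstract}
\noindent Under covariate shift, a target regression can be estimated through a model for the density ratio or a model for the outcome. We determine the cost of not knowing which one is correct, when both are generalized partially linear with a $\nu$-smooth component in $p_z$ variables. We give a rule that merges \emph{any} two estimators, one for each model. With $n$ labels, its error exceeds that of the estimator for the correct model by $O(n^{-1/2}+n^{-2\nu/p_z})$, with an extra logarithm at $\nu=p_z/4$. The misspecified nuisance function only has to be bounded. A matching lower bound holds for any amount of unlabeled target data. Thus double robustness costs nothing in rate when $\nu>p_z/4$, and in this range confidence intervals can be merged as well. This yields root-$n$ inference that is both model and rate doubly robust at a quarter of the smoothness previously assumed for these models. When $\nu<p_z/4$, there are two submodels, each solved at the root-$n$ rate by a sample average, whose union admits no root-$n$ consistent estimator.
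\end{abstract}

\section{Introduction}

\subsection{Background}

Suppose that a regression is to be carried from a labeled cohort to an unlabeled one with different covariates. One analyst models the density ratio and another models the outcome. Each builds the best estimator available under that model, and the answers disagree. Can they be combined into one answer that is as good as the right one?

For parametric models, augmented weighting retains the root-$n$ rate \citep{bang}. \citet{atrel} took up the problem for semi-non-parametric models, which are parametric in most covariates and nonparametric in a few. Their ATReL estimator is root-$n$ consistent if either model is correct, provided that both nonparametric fits converge faster than $n^{-1/4}$. This includes the fit of the wrong model, which must approach a pseudo-true limit. It is unclear which of these conditions are needed for estimation and which are needed for robustness. We separate the two questions and answer the second.

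\subsection{Problem Statement}

We observe $n$ source pairs $(X,Y)$ with $X\sim P$, and $N\ge n$ target covariates $X\sim Q$, all independent. The law of $Y$ given $X$ is common to the two populations, whose expectations are denoted by $\E_1$ (source) and $\E_0$ (target). Put $w=dQ/dP$ and $\mu(X)=\E(Y\mid X)$. For a known vector $A=A(X)$ and a link $g$, the parameter $\beta_0$ solves
\[
\E_0[A\{Y-g(A\T\beta)\}]=0 .
\]
The nuisance models of \citet{atrel} are
\begin{equation}\label{models}
\cP_w:\ w=\exp\{\psi\T\alpha+h(Z_w)\},\qquad
\cP_\mu:\ \mu=g\{\phi\T\gamma+r(Z_\mu)\}.
\end{equation}
Here $\psi,\phi,Z_w,Z_\mu$ are known functions of $X$, and $h,r$ are unknown $\nu$-smooth functions of $p_z$ variables. They take $Z_w=Z_\mu$, which we do not require. In $\cP_w$ the function $\mu$ is only bounded, and in $\cP_\mu$ so is $w$.

For a set $\cA$ of laws, let $\cR(\cA)=\inf_T\sup_{\cA}\E|T-\beta_0|$ be its minimax risk. We define the price of double robustness as
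\begin{equation}\label{price}
\Pi_{n,N}=\sup_{\cA\subset\cP_w,\ \cB\subset\cP_\mu}
\big[\cR(\cA\cup\cB)-\max\{\cR(\cA),\cR(\cB)\}\big],
\end{equation}
and call double robustness \emph{free} if $\Pi_{n,N}=O(n^{-1/2})$.

\begin{remark}
The submodels in \eqref{price} stand for whatever else each analyst assumes, such as smooth conditional means, known margins or an accurate machine learning method. A bound on $\Pi_{n,N}$ covers all such assumptions at once. Those of one analyst need not hold when the other analyst is right.
\end{remark}

\subsection{Literature review and our contribution}

\citet{atrel} verify their rate conditions for $\nu>p_z$, assuming that the pseudo-true limits are also $\nu$-smooth. \citet{smucler} and \citet{tan} make analogous sparsity assumptions. The doubly robust inference of \citet{benkeser}, \citet{bonvini} and \citet{vdl} needs one nuisance fit with error $o_p(n^{-1/4})$, which here means $\nu>p_z/2$. \citet{wang}, \citet{gu1} and \citet{gu2} leave one nuisance function unrestricted. They pay the squared stochastic error of the other fit, which leads to the same requirement, and they need to know which model is the more accurate. Higher order influence functions \citep{robins08,ehoif} and independent undersmoothed fits \citep{newey,mcclean} reach smoothness $p_z/4$ when \emph{both} nuisance functions are smooth.

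Our main result is that, for $\nu\ne p_z/4$ and all $N\ge n$,
\[
\Pi_{n,N}\asymp n^{-1/2}+n^{-2\nu/p_z}.
\]
The upper bound is attained by an explicit rule that treats the two estimators as black boxes. The threshold is lower than one might expect. In the missing data version of the problem, root-$n$ estimation with one nuisance function unrestricted is impossible for $\nu<p_z/2$ \citep{robins09}. So between $p_z/4$ and $p_z/2$, the models alone do not yield a root-$n$ estimate, but they suffice to arbitrate between two proposed estimates at that precision. We deduce that model and rate double robustness can be combined above $p_z/4$, and in general cannot be combined below it.

Several ingredients come from earlier work. \citet{rr01} compared singly and doubly robust estimators to check the models. \citet{lmr} and \citet{ddml} estimate a projection of the bias of an augmented estimator. Our statistics are quadratic goodness-of-fit statistics in the sense of \citet{ingster}, weighted so that they bound the \emph{whole} bias when the other model is correct. \citet{testa} clip the correction term of an augmented estimator, to protect against both models being wrong. The quantity \eqref{price} is in the spirit of the between-class modulus of \citet{cailow}. Our lower bound uses random sign mixtures as in \citet{ritov} and \citet{robins09}.

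\subsection{Outline of the paper}

Section~\ref{sec:method} constructs the merged estimator and Section~\ref{sec:theory} gives its properties. Section~\ref{sec:example} shows the failure below the threshold in a simple design. Section~\ref{sec:disc} discusses limitations. All proofs are in the Appendix.

\section{Method}\label{sec:method}

Write $|\cdot|$ for the Euclidean norm, $\ip ab=\E_1(ab)$ and $\|a\|^2=\ip aa$. Dots denote derivatives. The letter $f$ stands for either $w$ or $\mu$, and $f'$ for the other one. Put $s=\nu/p_z$. If $s\ge1/2$, we run the method with a smaller value in $(1/4,1/2)$. This is allowed because H\"older balls are nested up to constants, so we assume $s<1/2$ in the construction and in the proofs of the upper bounds.

\subsection{General form of the merged estimator}

On a given subsample, let $\PP(u)$ be the source average of $u(X)$, $\MM_\mu(u)$ the source average of $Yu(X)$, and $\MM_w(u)$ the target average of $u(X)$. Then $\E\,\MM_f(u)=\ip fu$. Given fits $\widehat w,\widehat\mu$ and a separate evaluation sample, the augmented equation is
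\begin{equation}\label{dr}
\MM_w\{Ag(A\T\beta)\}=\widehat t,\qquad
\widehat t=\MM_w(A\widehat\mu)+\MM_\mu(A\widehat w)-\PP(A\widehat w\widehat\mu).
\end{equation}
Let $\bDR$ minimize the distance between its two sides over $|\beta|\le2L$, with $L$ as in Assumption~\ref{a1}. With $t_0=\E_0(AY)$ we have
\begin{equation}\label{mixed}
\E(\widehat t\mid\widehat w,\widehat\mu)-t_0=-\ip{A(w-\widehat w)}{\mu-\widehat\mu}.
\end{equation}

We shall construct a lack-of-fit statistic $\widehat\delta_f$ for each model. If the model for $f$ is correct, then $\widehat\delta_f$ is small and $\widehat\delta_{f'}$ bounds the bias of $\bDR$. Let $T_w,T_\mu$ be any two estimators, and let $\clip(v,a)$ be the projection of $v$ on the centered ball of radius $a$. The merged estimator is
\begin{equation}\label{merge}
\bM=\bDR+\clip\big(T_w-\bDR,\ C_*\widehat\delta_\mu\big)
+\clip\big(T_\mu-\bDR,\ C_*\widehat\delta_w\big),
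\end{equation}
where $C_*$ is a constant. Each estimator may move the answer only as far as the evidence against the other model permits.

\subsection{Semi-non-parametric nuisance models}\label{sec:fits}

Both models have the form $f=\Gamma\{V\T\theta(Z)\}$. For $w$, $(\Gamma,V,Z)=(\exp,\psi,Z_w)$ and $\theta=\alpha+(h,0,\ldots,0)\T$. For $\mu$, $(\Gamma,V,Z)=(g,\phi,Z_\mu)$ and $\theta=\gamma+(r,0,\ldots,0)\T$. Let $\Theta$ be the set of $\theta$ allowed by Assumption~\ref{a2}, which is compact in the supremum norm. When the model is correct, put $\dot f=\dot\Gamma\{V\T\theta(Z)\}$.

A \emph{block} consists of $2m$ source and $2m$ target subjects. Every step uses new blocks, and the subjects left at the end form the evaluation sample. From a block we draw \emph{regression observations} $(X,Y^*)$. For $f=\mu$ these are source pairs, and we set $G=g$. For $f=w$, a fair coin selects either the next source subject, with $Y^*=0$, or the next target subject, with $Y^*=1$, and $G$ is the logistic function. In both cases a correct model gives $\E(Y^*\mid X)=G\{V\T\theta(Z)\}$.

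Let $\cD_j$ be the partition of $[0,1)^{p_z}$ into $k_j=2^{jp_z}$ dyadic cubes, and define $J$ by $k_J\le m<k_{J+1}$. For a cube $I$, let $\pi_I(z)$ list the monomials of degree at most $\ell=\lceil\nu\rceil-1$ in the coordinates that rescale $I$ to the unit cube, with $\pi_I=0$ outside $I$. Put $b_I=V\otimes\pi_I(Z)$.

\paragraph{Preliminary estimator.} With $m$ regression observations, let $\widetilde\theta$ minimize over $\Theta$ the criterion
\[
\max_{I\in\cD_{\lfloor J/2\rfloor}}\Big|\sum_{i=1}^m b_I(X_i)\big[Y_i^*-G\{V_i\T\theta(Z_i)\}\big]\Big| .
\]
Write $\widetilde\eta=V\T\widetilde\theta(Z)$. This step is done once for each model.

\paragraph{Local correction.} Draw a Poisson$(m)$ number of regression observations. Call a cube $I$ \emph{good} if it contains observations and their average of $b_Ib_I\T$ has smallest eigenvalue at least $c_0$, a constant fixed in Appendix~\ref{app:prop}. On a good cube, regress $\{Y^*-G(\widetilde\eta)\}/\dot G(\widetilde\eta)$ on $b_I$ by least squares. The fitted function is $V\T$ times a vector of polynomials in $z$. Let $\vartheta(z)$ be this vector for the smallest good cube of level at most $J$ that contains $z$, and zero if there is no such cube.

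\paragraph{Final fit.} Let $\widehat\vartheta_1,\widehat\vartheta_2,\widehat\vartheta_3$ each be the average of $B$ local corrections, all from different blocks. Set
\begin{equation}\label{fit}
\widehat f=\sum_{i=0}^3\frac{\Gamma^{(i)}(\widetilde\eta)}{i!}\prod_{l=1}^iV\T\widehat\vartheta_l(Z).
\end{equation}
For $B=1$ this fit need not be consistent, but its mean is very accurate. Let $\bar f$ be its mean given the preliminary estimator, and put $e_f=f-\bar f$.

\subsection{Estimation Procedure for $\bM$}\label{sec:proc}

Let $W=(A\T,\psi\T,\phi\T)\T$ and $\kappa(t,\tilde t)=\prod_i\{2+\min(t_i,\tilde t_i)\}$. For $J\le j\le2J$ define
\[
K_j(x,\tilde x)=k_j\,\kappa\{W(x),W(\tilde x)\}\sum_{f\in\{w,\mu\}}\sum_{I\in\cD_j}\pi_I\{Z_f(x)\}\T\pi_I\{Z_f(\tilde x)\}.
\]
These levels have between about $m$ and $m^2$ cubes. Most of them are too fine for estimation, but pairs of observations still share cubes often enough for testing. We combine the levels through
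\[
\sigma_j=m^{-s}+k_j^{1/4}m^{-1/2},\qquad
\rho=\sum_{j=J}^{2J}k_j^{-s}\sigma_j,\qquad
K=\rho\sum_{j=J}^{2J}k_j^{-s}\sigma_j^{-1}K_j .
\]
A new fit $\widehat f$ and one more block give the residual signed measure $\LL_f(u)=\MM_f(u)-\PP(\widehat fu)$. From two such measures, built on different blocks, we compute
\[
\widehat D_f=\iint K\,d\LL_f^{(1)}d\LL_f^{(2)},\qquad
\widehat\delta_f=\max(\widehat D_f,0)^{1/2}.
\]
The population counterpart is $\delta_f=\ip{e_f}{Ke_f}^{1/2}$, where kernels act as integral operators on $L_2(P)$. For point estimation we take $B=1$ and $m=\lfloor n/100\rfloor$, which leaves at least half of each sample for evaluation. The inputs $T_w,T_\mu$ may use all the data.

For interval estimation of $\mathbf c\T\beta_0$, with $|\mathbf c|=1$, we take
\begin{equation}\label{tuning}
B=\lceil\log^4n\rceil,\qquad m=\lfloor n/\log^7n\rfloor,\qquad a_n=(n\log n)^{-1/2},
\end{equation}
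so that the blocks use $o(n)$ subjects. Let $\mathcal C_w,\mathcal C_\mu$ be any two intervals computed from the evaluation sample. We \emph{flag} the model for $f$ if $\widehat\delta_f>a_n$. If exactly one model is flagged, we report the interval of the other model. Otherwise we report the Wald interval of \eqref{dr}. Throughout, this means the two-sample sandwich interval that treats the fits as fixed, with $1/(n\sqrt{\log n})$ added to the variance estimate to cover degenerate cases.

\section{Theoretical analysis}\label{sec:theory}

The $\nu$-H\"older norm of a function is the smallest bound on its derivatives of order at most $\ell$ and on the $(\nu-\ell)$-H\"older constants of those of order $\ell$. Constants $c,C>0$ depend only on $L$, $g$, the smoothness indices and the fixed dimensions of $W,Z_w,Z_\mu$. Statements are for all sufficiently large $n$ and all $N\ge n$.

\begin{assumption}[Regularity conditions]\label{a1}
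The link $g$ is infinitely differentiable with $\dot g>0$. Each of $|Y|$, $w$ and $|\beta_0|$ is at most $L$. The vectors $A,\psi,\phi$ have entries in $[-1,1]$ and first entry $1$. The source densities of $Z_w$ and $Z_\mu$ on $[0,1)^{p_z}$ lie in $[1/L,L]$. The eigenvalues of $\E_1(\psi\psi\T\mid Z_w)$, $\E_1(\phi\phi\T\mid Z_\mu)$ and $\E_0(AA\T)$ are at least $1/L$.
\end{assumption}

\begin{assumption}[Specification of the nuisance models]\label{a2}
The law belongs to $\cP_w\cup\cP_\mu$. Here $\cP_f$ consists of the laws that satisfy Assumption~\ref{a1} and the equation for $f$ in \eqref{models}, with a coefficient vector of length at most $L$ and a nonparametric component of $\nu$-H\"older norm at most $L$.
\end{assumption}

\begin{remark}
No density or pseudo-true function is assumed to be continuous. The dimension of $X$ and the dependence between $Z_w$ and $Z_\mu$ are unrestricted. Features that are smooth functions of $Z$ belong in the nonparametric component, but may appear in $A$. The whole vector $\beta_0$ is treated at once, without the sign condition or sign splitting that the calibration weights of ATReL require.
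\end{remark}

Let $\Omega_f$ be the event $\|\widetilde\theta-\theta\|_\infty\le Cm^{-s/2}$. In the next two propositions, means and variances are conditional on the preliminary estimators. Part (i) of each needs only Assumption~\ref{a1}.

\begin{proposition}\label{p1}
(i) We have $\|\widehat f\|_\infty\le C$, $\Var\widehat f(x)\le C/B$ and $\Var\ip u{\widehat f}\le C\|u\|^2/(Bm)$ for all $x$ and $u$.

Under $\cP_f$, the event $\Omega_f$ has probability at least $1-Cm^{-2}$, and on it the following hold.

(ii) Uniformly in $x$, $\bar f=\Gamma\{V\T\bar\theta(Z)\}+O(m^{-2s})$, where $\|\bar\theta-\theta\|_\infty\le Cm^{-s}$ and $\bar\theta$ has $\nu$-H\"older norm at most $C$ on each cube of $\cD_J$.

(iii) For all $u$,
\[
\Var\ip u{\widehat f}\le\frac C{Bm}\Big\{k_J\sum_{I\in\cD_J}|\ip{u\dot f}{b_I}|^2+(B^{-1}+m^{-s})\|u\|^2\Big\}.
\]
\end{proposition}

\begin{proposition}\label{p2}
(i) We have $\delta_f\le C$ and $\E(\widehat\delta_f-\delta_f)^2\le C\rho^2$.

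(ii) Under $\cP_f$ and on $\Omega_f$, $\delta_f\le C\rho$ and $|\ip{Ae_w}{e_\mu}|\le C(\delta_{f'}+m^{-2s})$.
\end{proposition}

These give the main result. Put
\[
\Delta_n=\begin{cases}
n^{-1/2},&\nu>p_z/4,\\
n^{-1/2}\log n,&\nu=p_z/4,\\
n^{-2\nu/p_z},&\nu<p_z/4.
\end{cases}
\]

\begin{theorem}\label{t1}
There are a constant $C_*$ and random variables $\xi_w,\xi_\mu\ge0$ such that, for all estimators $T_w,T_\mu$ and for $f\in\{w,\mu\}$,
\[
|\bM-\beta_0|\le|T_f-\beta_0|+\xi_f,\qquad \sup_{\cP_f}\E\,\xi_f^2\le C\Delta_n^2 .
\]
In particular, $\Pi_{n,N}\le C\Delta_n$.
\end{theorem}

\begin{theorem}\label{t2}
Suppose that Assumption~\ref{a1} holds with $L/3$ in place of $L$ for some law in which $P=Q$, $Z_\mu$ is uniform, and $Y-g(0)$ is a fair sign independent of $X$. Then $\Pi_{n,N}\ge c(n^{-1/2}+n^{-2\nu/p_z})$. This remains true if $Q$ is known.
\end{theorem}

Above the threshold, merging also preserves the confidence level.

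\begin{theorem}\label{t3}
Let $\nu>p_z/4$, $\cA\subset\cP_w$ and $\cB\subset\cP_\mu$. Suppose that $\mathcal C_w$ and $\mathcal C_\mu$ have asymptotically at least the nominal coverage, uniformly over $\cA$ and $\cB$ respectively. Then the reported interval has this property uniformly over $\cA\cup\cB$. Under $\cP_f$, with probability tending to one, it is either $\mathcal C_f$ or the Wald interval, whose length is $O_p(n^{-1/2})$. Under $\cP_w\cap\cP_\mu$ it is the Wald interval with probability tending to one, and $\bDR$ differs by $o_p(n^{-1/2})$ from the solution of \eqref{dr} with the true $w$ and $\mu$.
\end{theorem}

We finally supply inputs for these theorems. For a law in $\cP_f$, define
\[
\zeta_f(z)=\E_1(\dot fVV\T\mid Z=z)^{-1}\,\E_1(\dot ff'VA\T\mid Z=z).
\]
This is the coefficient of a weighted projection of the unrestricted function $Af'$. It plays the part of the pseudo-true calibrated component in ATReL. For example, if $A=\phi=1$ then $\zeta_\mu$ is the marginal density ratio of $Z_\mu$. For $\nu'>0$, let $\cP_f(\nu')$ be the set of laws in $\cP_f$ for which the entries of $\zeta_f$ have $\nu'$-H\"older norm at most $L$.

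\begin{theorem}\label{t4}
Let $\nu>p_z/4$ and $\nu+\nu'>p_z/2$. Then, uniformly over $\cP_w(\nu')\cup\cP_\mu(\nu')$, there are a root-$n$ consistent estimator of $\beta_0$ and an asymptotically valid interval for $\mathbf c\T\beta_0$ of length $O_p(n^{-1/2})$.
\end{theorem}

\begin{remark}
With $\nu'=\nu$, the requirement $\nu>p_z$ of \citet{atrel} becomes $\nu>p_z/4$, although the two sets of regularity conditions are not nested. The condition $\nu+\nu'>p_z/2$ expresses rate double robustness: one smooth function compensates for one rough function. The next section shows that this compensation stops at $\nu=p_z/4$.
\end{remark}

\section{Transfer from a frequency-matched cohort}\label{sec:example}

Let $X=(U,Z)\in[-1,1]\times[0,1)^{p_z}$, with $Z_w=Z_\mu=Z$, $A=\phi=1$ and $\psi=(1,U)\T$. Then $g(\beta_0)=\E_0Y$. Let $\cA_*$ be the set of laws in $\cP_w$ with the known density ratio $w_*=e^U/\sinh1$. Let $\cB_*$ be the set of laws in $\cP_\mu$ under which $Z$ has the same distribution in both populations, as it does after frequency matching.

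The source average of $w_*Y$ is unbiased for $\E_0Y$ on $\cA_*$, and the source average of $Y$ is unbiased on $\cB_*$. Projecting these on $[g(-L),g(L)]$ and inverting $g$ shows that $\cR(\cA_*)$ and $\cR(\cB_*)$ are $O(n^{-1/2})$ for every $\nu$.

\begin{theorem}\label{t5}
In this design let $\nu<p_z/4$, and let $L$ be large enough. Then $\cR(\cA_*\cup\cB_*)\asymp n^{-2\nu/p_z}$. Moreover, for every $\nu'$ and every $N\ge n$, any estimator has error at least $cn^{-2\nu/p_z}$ with probability at least $3/8$ at some law in $\cP_w(\nu')\cup\cP_\mu(\nu')$.
\end{theorem}

The rate on the union is therefore arbitrarily slow for small $\nu$, even though each analyst needs only a sample average.

\section{Discussion}\label{sec:disc}

\paragraph{Contribution and limitation.} For $\nu>p_z/4$, doubly robust estimation and inference in the models \eqref{models} reduce to two singly robust problems. Any improvement for either model carries over to the union. At $\nu=p_z/4$ our bounds differ by a factor $\log n$. The procedure uses $L$, $\nu$ and many sample splits, and we have not studied its finite sample performance. We also have not determined the price when $Z$ lacks a bounded density.

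\paragraph{The $N\gg n$ scenario.} \citet{atrel} ask what a large unlabeled target sample can contribute. Any gain for the singly robust estimators is inherited through Theorem~\ref{t1}, up to the additive term $\Delta_n$. By Theorems~\ref{t2} and~\ref{t5}, target covariates cannot lower the threshold $p_z/4$. The obstruction is a fine-scale association, within the source sample, between the design and the outcome.

\paragraph{Choice of the nonparametric covariates.} The two models may use different covariates $Z_w$ and $Z_\mu$. The price depends on their common dimension $p_z$ and not on the dimension of $(Z_w,Z_\mu)$. Choosing among several models for the \emph{same} nuisance function is a different problem, which our argument does not cover.

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\thelemma}{A\arabic{lemma}}
\section*{Appendix}

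A Poisson sample size that exceeds $2m$ is cut to $2m$. The propositions and proofs refer to the procedure without this cut. The two versions agree outside an event of probability at most $ne^{-cm}$, and $\xi_f$ below is bounded by a power of $n$, so the theorems are unaffected. We often use the Efron--Stein inequality: the variance of a function of independent inputs is at most the sum of its expected variances in each input, the others being held fixed.

\section{Proof of Theorem~\ref{t1}}

\begin{proof}
Since $k_J\asymp m$ and $k_{2J}\asymp m^2$,
\[
\rho\le Cm^{-2s}+m^{-1/2}\sum_{j=J}^{2J}k_j^{1/4-s}.
\]
The right side is $O(m^{-2s})$ for $s<1/4$, $O(m^{-1/2}\log m)$ for $s=1/4$, and $O(m^{-1/4-s})$ for $s>1/4$. Here $m\asymp n$, so $\rho+m^{-2s}\le C\Delta_n$.

The vector $\bDR+\clip(T_f-\bDR,C_*\widehat\delta_{f'})$ is the projection of $T_f$ on the ball with center $\bDR$ and radius $C_*\widehat\delta_{f'}$. Projection is a contraction, so this vector is within $|T_f-\beta_0|$ of the projection of $\beta_0$. The remaining term of \eqref{merge} has length at most $C_*\widehat\delta_f$. The first inequality of the theorem therefore holds with
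\[
\xi_f=\big(|\bDR-\beta_0|-C_*\widehat\delta_{f'}\big)_++C_*\widehat\delta_f .
\]

Let $\Psi(\beta)=\E_0\{Ag(A\T\beta)\}$, let $\widehat\Psi$ be its empirical version, and put $\epsilon_\Psi=\sup_{|\beta|\le2L}|\widehat\Psi-\Psi|$. Each derivative of $\widehat\Psi-\Psi$ is a centered average of bounded terms, so Sobolev's inequality gives $\E\epsilon_\Psi^2\le C/n$. On the ball $|\beta|\le2L$, the Jacobian of $\Psi$ is symmetric with eigenvalues at least $c$. As $\Psi(\beta_0)=t_0$, the minimizing property of $\bDR$ yields
\[
c|\bDR-\beta_0|\le|\Psi(\bDR)-t_0|\le2|\widehat t-t_0|+2\epsilon_\Psi .
\]

Condition on the preliminary estimators. The fits $\widehat w,\widehat\mu$ are then independent and bounded. By \eqref{mixed}, Proposition~\ref{p1}(i) and Efron--Stein,
\[
\E\widehat t-t_0=-\ip{Ae_w}{e_\mu},\qquad \E|\widehat t-\E\widehat t|^2\le C/n .
\]
Under $\cP_f$ and on $\Omega_f$, Proposition~\ref{p2}(ii) now gives a constant $C_*$ such that
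\[
|\bDR-\beta_0|\le C_*\delta_{f'}+C\big(m^{-2s}+|\widehat t-\E\widehat t|+\epsilon_\Psi\big).
\]
Together with $\delta_f\le C\rho$ and Proposition~\ref{p2}(i), this gives $\E\xi_f^2\le C\Delta_n^2$ on $\Omega_f$. Off $\Omega_f$, the conditional second moment of $\xi_f$ is at most $C$ by Proposition~\ref{p2}(i), and this event has probability $O(n^{-2})$. Finally, taking $T_w$ and $T_\mu$ arbitrarily close to minimax on $\cA$ and $\cB$ bounds $\Pi_{n,N}$.
\end{proof}

\section{Justification of Propositions~\ref{p1} and~\ref{p2}}\label{app:prop}

The covariate law of a regression observation lies between $P/2$ and $(1+L)P/2$. Under it, a cube $I\in\cD_j$ has probability of order $1/k_j$, and $\E(b_Ib_I\T\mid Z\in I)$ has eigenvalues in $[2c_0,C]$ for some $c_0>0$. This defines $c_0$. We use two elementary facts. A function with bounded $\nu$-H\"older norm on $I$ is within $Ck_j^{-s}$ of its Taylor polynomial of degree $\ell$ there. The supremum norm of a polynomial on $I$ is equivalent to the length of its coefficient vector in the basis $\pi_I$.

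\begin{proof}[Proof of Proposition~\ref{p1}]
\emph{The preliminary estimator.} Assume $\cP_f$. Put $k=k_{\lfloor J/2\rfloor}\asymp m^{1/2}$, and let $\mathbb S$ denote $k/m$ times the sum over the preliminary sample. By Bernstein's inequality and a union bound, with probability at least $1-Cm^{-2}$ the following hold for all $I\in\cD_{\lfloor J/2\rfloor}$: the eigenvalues of $\mathbb S(b_Ib_I\T)$ lie in $[c,C]$, and
\[
\big|\mathbb S\big[b_I\{Y^*-G(V\T\theta)\}\big]\big|\le C(k\log m/m)^{1/2}.
\]
The minimizer $\widetilde\theta$ satisfies the same bound. Subtracting and using the mean value theorem, we get
\[
\big|\mathbb S\{\omega\,b_IV\T(\theta-\widetilde\theta)\}\big|\le C(k\log m/m)^{1/2}
\]
with weights $\omega\in[c,C]$. On $I$ we have $V\T(\theta-\widetilde\theta)=b_I\T c_I+O(k^{-s})$, where $c_I$ holds the Taylor coefficients of $\theta-\widetilde\theta$. Hence $|c_I|\le C\{(k\log m/m)^{1/2}+k^{-s}\}$, which is $O(m^{-s/2})$ because $s<1/2$. Thus $\Omega_f$ holds.

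\emph{Variance of a local correction.} No model is assumed in this step. Least squares on a good cube has coefficients bounded by $C$ times the largest absolute response. So $\|\vartheta\|_\infty\le C$, and $\vartheta$ is a polynomial of degree at most $\ell$ on each $I\in\cD_J$. Let $j(I)$ be the level used on $I$.

A cube of level $j$ contains a Poisson number of observations with mean at least $ck_J/k_j$. By the Poisson lower tail bound and Hoeffding's inequality for the entries of the Gram matrix, it fails to be good with probability at most $C\exp(-ck_J/k_j)$. If $j(I)=j<J$, then the cube of level $j+1$ containing $I$ is not good. After changing constants,
\begin{equation}\label{tail}
\Pr\{j(I)=j\}\le q_j:=C\exp(-ck_J/k_j),\qquad 0\le j\le J .
\end{equation}
The probability that no level is used is at most $q_0$.

Write $\ip a{V\T\vartheta}=\sum_j\sum_{I^*\in\cD_j}S_{I^*}$, where $S_{I^*}$ is the contribution of the cubes $I\in\cD_J$ with $I\subset I^*$ and $j(I)=j$. It depends only on the observations in $I^*$. By Poisson sampling, the $S_{I^*}$ of one level are independent. By Cauchy--Schwarz,
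\[
\E S_{I^*}^2\le C(k_J/k_j)q_j\sum_{I\subset I^*}|\ip a{b_I}|^2 .
\]
We add variances within a level and standard deviations across levels. As $\sum_j(q_jk_J/k_j)^{1/2}\le C$, an average of $B$ corrections satisfies
\begin{equation}\label{lin}
\Var\ip a{V\T\widehat\vartheta_l}\le\frac C{Bm}\,k_J\sum_{I\in\cD_J}|\ip a{b_I}|^2\le\frac{C\|a\|^2}{Bm}.
\end{equation}
The fit \eqref{fit} is affine in each $\widehat\vartheta_l$ with bounded coefficients, and each entry of $\widehat\vartheta_l(z)$ has variance at most $C/B$. Efron--Stein and \eqref{lin} give (i).

\emph{Mean of the fit.} Assume $\cP_f$ and $\Omega_f$. Given $X$, the response in the local regression has mean $V\T(\theta-\widetilde\theta)+O(m^{-s})$. Goodness depends only on the covariates. Given them, the polynomial fitted on a good cube of level $j$ therefore has mean within $C(k_j^{-s}+m^{-s})$ of $\theta-\widetilde\theta$. Put $\bar\theta=\widetilde\theta+\E\vartheta$. By \eqref{tail},
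\[
\|\bar\theta-\theta\|_\infty\le C\Big(m^{-s}+\sum_{j\le J}q_jk_j^{-s}\Big)\le Cm^{-s}.
\]
On $I\in\cD_J$, the polynomial $\E\vartheta$ is within $C2^{-J\nu}$ of the Taylor polynomial of $\theta-\widetilde\theta$. Their derivatives of order $i\le\ell$ thus differ by at most $C2^{-J(\nu-i)}$, and those of order $\ell$ are constant. So $\bar\theta$ has bounded H\"older norm on $I$. By independence, $\bar f$ is the cubic Taylor polynomial of $\Gamma$ at $\widetilde\eta$, evaluated at $V\T\bar\theta$. The Taylor remainder is $O(\|\E\vartheta\|_\infty^4)=O(m^{-2s})$. This proves (ii).

For (iii), write $\widehat f=\Gamma(\widetilde\eta)+\dot fV\T\widehat\vartheta_1+R$. The term $R$ is affine in each $\widehat\vartheta_l$, with coefficient at most $C(m^{-s/2}+\sum_{i\ne l}|\widehat\vartheta_i|)$. Also $\E|\widehat\vartheta_i(z)|^2\le C(B^{-1}+m^{-s})$. Apply the first bound in \eqref{lin} to the middle term, and Efron--Stein with the second bound to $R$.
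\end{proof}

\begin{proof}[Proof of Proposition~\ref{p2}]
Each $K_j$ is positive semidefinite and bounded by $Ck_j$. It vanishes unless its two arguments share a cube of $\cD_j$ in $Z_w$ or in $Z_\mu$. Hence $\|K_j\|_{\rm op}\le C$ by Schur's test, and $\|K_j\|_{\rm HS}\le Ck_j^{1/2}\le Cm\sigma_j^2$. By the definition of $\rho$,
\begin{equation}\label{norms}
\|K\|_{\rm op}\le C\rho^2\sigma_J^{-2}\le C\rho^2\min(m^{2s},m^{1/2})\le C,\qquad
\|K\|_{\rm HS}\le Cm\rho^2 .
\end{equation}
Thus $\delta_f\le C$. Under $\cP_f$ and on $\Omega_f$ we have $\|e_f\|\le Cm^{-s}$, so $\delta_f\le C\rho$.

The variable $\LL_f(u)$ has mean $\ip{e_f}u$, and variance at most $C\|u\|^2/m$ by Proposition~\ref{p1}(i). Let $\mathbb G_1,\mathbb G_2$ be the two independent centered measures. Then
\[
\widehat D_f-\delta_f^2=\mathbb G_1(Ke_f)+\mathbb G_2(Ke_f)+\iint K\,d\mathbb G_1d\mathbb G_2 .
\]
Applying the variance bound to $\mathbb G_1$ and then to $\mathbb G_2$ shows that the last term has second moment at most $C\|K\|_{\rm HS}^2/m^2$. Since $\|Ke_f\|^2\le\|K\|_{\rm op}\delta_f^2$, \eqref{norms} gives
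\[
\E(\widehat D_f-\delta_f^2)^2\le C(\rho^2\delta_f^2+\rho^4).
\]
If $\delta_f\le\rho$, use $(\widehat\delta_f-\delta_f)^2\le|\widehat D_f-\delta_f^2|$. Otherwise use $|\widehat\delta_f-\delta_f|\le|\widehat D_f-\delta_f^2|/\delta_f$. This proves (i).

It remains to bound the bias. The reproducing kernel Hilbert space $\mathcal H$ of $\kappa$ is the tensor product of the spaces on $[-1,1]$ with squared norm $F(-1)^2+\int\dot F^2$. Thus $\|F\|_{\mathcal H}\le C\max_\partial\|\partial F\|_\infty$, where $\partial$ ranges over mixed derivatives of order at most one in each variable. By construction,
\[
\ip a{K_ja}=k_j\sum_{f}\sum_{I\in\cD_j}\sum_i\big\|\E_1\{a\,\pi_{I,i}(Z_f)\,\kappa(W,\cdot)\}\big\|_{\mathcal H}^2 .
\]
Suppose that vectors $F_I$ have entries of $\mathcal H$-norm at most $\epsilon$. Cauchy--Schwarz and the reproducing property give
\begin{equation}\label{block}
\Big(\sum_{I\in\cD_j}\ip a{F_I(W)\T\pi_I(Z_f)}\Big)^2
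\le k_j\sum_{I\in\cD_j}\ip a{F_I(W)\T\pi_I(Z_f)}^2\le C\epsilon^2\ip a{K_ja}.
\end{equation}

Assume $\cP_f$ and $\Omega_f$, and fix a coordinate $A_l$. By Proposition~\ref{p1}(ii), $A_le_f=F(W,Z)+O(m^{-2s})$, where
\[
F(W,z)=A_l\big[\Gamma\{V\T\theta(z)\}-\Gamma\{V\T\bar\theta(z)\}\big].
\]
Regard $W$ as a free variable. Each $\partial F$ has the form $\Phi\{W,\theta(z)\}-\Phi\{W,\bar\theta(z)\}$ with $\Phi$ smooth. So it is $O(m^{-s})$, and it has bounded $\nu$-H\"older norm in $z$ on each cube of $\cD_J$, uniformly in $W$.

For $j\ge J$, let $F_j$ be the piecewise Taylor polynomial of $F$ in $z$ on $\cD_j$, and put $F_{J-1}=0$. Taylor expansion in $z$ commutes with $\partial$, so $\|\partial(F-F_j)\|_\infty\le Ck_j^{-s}$ for all $j\ge J-1$. Hence $F_j-F_{j-1}$ has the form in \eqref{block} with $\epsilon=Ck_j^{-s}$, while $F-F_{2J}=O(m^{-2s})$. For any $a$ with $\|a\|\le C$, it follows that
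\[
|\ip{A_le_f}a|\le C\sum_{j=J}^{2J}k_j^{-s}\ip a{K_ja}^{1/2}+Cm^{-2s}.
\]
By Cauchy--Schwarz, the square of the sum is at most
\[
\Big(\sum_jk_j^{-s}\sigma_j\Big)\Big(\sum_jk_j^{-s}\sigma_j^{-1}\ip a{K_ja}\Big)=\ip a{Ka}.
\]
Taking $a=e_{f'}$ completes the proof.
\end{proof}

\section{Proofs of Theorems~\ref{t2} and~\ref{t5}}

Both proofs use one construction. Choose a smooth $\chi$ supported in $(-1,1)$ with $\sum_{i\in\mathbb Z}\chi(x-i)^2=1$, and put
\[
\chi_*(z)=\prod_{l=1}^{p_z}2^{-1/2}\{\chi(z_l)-\chi(z_l-2)\}.
\]
Then $\int\chi_*=0$, the squares of the integer translates of $\chi_*$ sum to one, and its support lies in an open cube of side $4$. Let $M$ be the smallest integer with $M^{p_z}\ge4\cdot8^{p_z}n^2$. For independent fair signs $\lambda_i$ indexed by $(\mathbb Z/M\mathbb Z)^{p_z}$, define on the unit torus
\[
\Lambda(z)=\sum_i\lambda_i\chi_*(Mz-i).
\]
We have $|\Lambda|\le2^{p_z}$ and $\int\Lambda=0$. Over the signs, $\Lambda(z)$ has mean $0$ and variance $1$ for every $z$.

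Put $\tau=2^{-p_z-1}$ and $\epsilon=cM^{-\nu}\asymp n^{-2\nu/p_z}$. For small $c$, the function $r=g^{-1}\{g(0)+\epsilon\Lambda\}$ has $\nu$-H\"older norm at most $L$. Take a covariate law $P_*$ under which $Z=Z_\mu$ is uniform, a function $u(x)$ with $|u|\le1$, and a fixed target law $Q$. With $y=Y-g(0)\in\{-1,1\}$, define the laws
\begin{align*}
\mathsf F_\lambda:&\quad dP=\{1+\tau u\Lambda(Z)\}\,dP_*,&\mu&=g(0)+\epsilon\Lambda(Z);\\
\mathsf F_*:&\quad P=P_*,&\mu&=g(0)+\tau\epsilon u .
\end{align*}
Relative to $P_*$ and a fair sign, a source observation has density $(1+\tau u\Lambda)(1+y\epsilon\Lambda)$ under $\mathsf F_\lambda$. Its average over $\lambda$ is $1+y\tau\epsilon u$, the density under $\mathsf F_*$.

Suppose that the $n$ source values of $Z$ are pairwise more than $4/M$ apart in the maximum distance on the torus. They then involve disjoint sets of signs, so the averaged joint density equals the joint density under $\mathsf F_*$. This separation fails with $\mathsf F_*$-probability at most $n^2(8/M)^{p_z}/2\le1/8$. The target sample has the same law throughout. Hence the data law under $\mathsf F_*$ and the mixture of the data laws under $\mathsf F_\lambda$ are within $1/8$ in total variation, for every $N$.

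\begin{proof}[Proof of Theorem~\ref{t2}]
Let $P_*=Q$ be the covariate law in the statement, and take $u=1$. As $dP/dP_*\in[1/2,3/2]$, the covariate conditions of Assumption~\ref{a1} hold with constant $L$. The law $\mathsf F_*$ has $w=1$ and $|\beta_0|=g^{-1}\{g(0)+\tau\epsilon\}\asymp\epsilon$, so it belongs to $\cP_w$.

Under $\mathsf F_\lambda$, the parameter solves $\Psi(\beta)=\Psi(0)+\epsilon\,\E_0(A\Lambda)$. By the inverse function theorem a solution exists with $|\beta_0|\le C\epsilon|\E_0(A\Lambda)|$, so $\mathsf F_\lambda\in\cP_\mu$. The average of $|\E_0(A\Lambda)|^2$ over the signs is $O(M^{-p_z})$. Therefore at least $7/8$ of the sign vectors have $|\beta_0|\le C\epsilon/n$. Let $\cB$ consist of the corresponding laws, and let $\cA=\{\mathsf F_*\}$. Then $\cR(\cA)=0$ and $\cR(\cB)\le C\epsilon/n$.

The uniform mixture over $\cB$ is within $1/4$ of $\mathsf F_*$ in total variation, while the parameters are separated by $c\epsilon$. By Le Cam's testing bound, any estimator has error at least $c\epsilon/2$ with probability at least $3/8$ at some law in $\cA\cup\cB$. Thus $\Pi_{n,N}\ge cn^{-2\nu/p_z}$.

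For the term $n^{-1/2}$, take two singletons with $P=Q=P_*$ and constant means $g(0)$ and $g(0)+cn^{-1/2}$. Both laws lie in $\cP_w\cap\cP_\mu$, and their data laws have Kullback--Leibler divergence $O(c^2)$. The same testing bound applies for small $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t5}]
The upper bound follows from Theorem~\ref{t1}. For the lower bounds, let $P_*$ be uniform, $dQ=w_*dP_*$ and $u=U$. Under $\mathsf F_\lambda$, the variable $Z$ is uniform in both populations, because $U$ is centered and independent of $Z$ under $P_*$. So $\mathsf F_\lambda\in\cB_*$, $\zeta_\mu=1$ and $\E_0Y=g(0)$. The law $\mathsf F_*$ belongs to $\cA_*$ and has $\zeta_w=(g(0),\tau\epsilon)\T$ and $\E_0Y=g(0)+\tau\epsilon\,\E_0U$, where $\E_0U>0$. Both $\zeta_\mu$ and $\zeta_w$ are constant, so these laws lie in $\cP_w(\nu')\cup\cP_\mu(\nu')$ for every $\nu'$. Their parameters differ by at least $c\epsilon$, and Le Cam's bound gives both claims.
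\end{proof}

\section{Proofs of Theorems~\ref{t3} and~\ref{t4}}

We use the tuning \eqref{tuning}, for which $1/(B^2m)=O(a_n^2)$. Since $s>1/4$, also $\rho+m^{-2s}=o(a_n)$. All stochastic orders are uniform over the laws considered. Let $\widehat\E_1,\widehat\E_0$ denote averages over the evaluation sample.

\begin{lemma}\label{wald}
Let $\varphi_1(X,Y)$ and $\varphi_0(X)$ be random functions within $O_p(1/\log n)$ in $L_2$ of functions bounded by $C$, all of these functions being independent of the evaluation sample. Suppose that $\E_1\varphi_1+\E_0\varphi_0-t_0=O_p(a_n)$. Define $\widehat\beta$ as in \eqref{dr} with $\widehat t=\widehat\E_1\varphi_1+\widehat\E_0\varphi_0$. Then
\[
\dot\Psi(\beta_0)(\widehat\beta-\beta_0)=(\widehat\E_1-\E_1)\varphi_1+(\widehat\E_0-\E_0)\{\varphi_0-Ag(A\T\beta_0)\}+O_p(a_n),
\]
and the Wald interval has asymptotically at least the nominal coverage and length $O_p(n^{-1/2})$.
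\end{lemma}

\begin{proof}
We have $\widehat\Psi(\beta_0)-\widehat t=O_p(n^{-1/2})$. With probability tending to one, $\widehat\Psi$ is the gradient of a function that is strongly convex on $|\beta|\le2L$ with modulus at least $c$. So the equation has a unique root in this ball, within $O_p(n^{-1/2})$ of $\beta_0$. Taylor's formula gives the expansion.

Replacing $\varphi_1,\varphi_0$ by the bounded functions changes the linear term and the standard error by $O_p(n^{-1/2}/\log n)$. Let $v$ be the conditional variance of the resulting linear term for $\mathbf c\T\widehat\beta$, and put $v_+=v+1/(n\sqrt{\log n})$. The variance estimate is $v_+\{1+o_p(1)\}$, and $a_n=o(v_+^{1/2})$. The linear term is a sum of conditionally independent centered variables bounded by $C/n$. If $v\ge a_n^2$, the Berry--Esseen theorem applies with error $O\{1/(na_n)\}=o(1)$. If $v<a_n^2$, the coverage tends to one by Chebyshev's inequality.
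\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
Assume $\cP_f$ and condition on preliminary estimators in $\Omega_f$. By Proposition~\ref{p2}, the model for $f$ is flagged with probability $o(1)$. If $\delta_{f'}>2a_n$, the other model is flagged with probability $1-o(1)$, and we report $\mathcal C_f$. This interval is independent of all the blocks, so it keeps its coverage.

Suppose that $\delta_{f'}\le2a_n$. Up to sign, the remainder \eqref{mixed} equals
\begin{equation}\label{three}
\ip{Ae_f}{e_{f'}}-\ip{A(\widehat f-\bar f)}{e_{f'}}-\ip{A(f-\widehat f)}{\widehat{f'}-\bar{f'}}.
\end{equation}
The first term is $O(a_n)$ by Proposition~\ref{p2}(ii). By Proposition~\ref{p1}(i) and (ii), the third has second moment at most $C\E\|f-\widehat f\|^2/(Bm)\le C/(B^2m)$.

For the second term we apply Proposition~\ref{p1}(iii) with $u=A_le_{f'}$. On each $I\in\cD_J$, replace $\theta(Z)$ inside $\dot f$ by its value at a point of $I$. This changes $\dot f$ by $O(m^{-\min(\nu,1)/p_z})$, and turns $A_l\dot fV$ into a smooth function of $W$. The second inequality in \eqref{block} gives
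\[
k_J\sum_{I\in\cD_J}|\ip{u\dot f}{b_I}|^2\le C\ip{e_{f'}}{K_Je_{f'}}+Cm^{-2\min(\nu,1)/p_z}.
\]
As $\rho\ge k_J^{-s}\sigma_J$, we have $\ip{e_{f'}}{K_Je_{f'}}\le k_J^{2s}\delta_{f'}^2\le4m^{2s}a_n^2$. Because $s<1/2$, the last display is $O(n^{-c})$. The second term of \eqref{three} is centered and therefore also has second moment at most $C/(B^2m)$.

Lemma~\ref{wald} now shows that the Wald interval is valid. Given the preliminary estimators, the flags are independent of both this interval and $\mathcal C_f$. Choosing between the two thus preserves coverage. The length of the Wald interval is $O_p(n^{-1/2})$ in all cases, since the fits are bounded.

If both models are correct, then $\delta_w,\delta_\mu=O(\rho)$ on $\Omega_w\cap\Omega_\mu$, so neither is flagged with probability tending to one. Both fits are consistent in $L_2$, and the expansion in Lemma~\ref{wald} gives the last claim.
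\end{proof}

\begin{proof}[Proof of Theorem~\ref{t4}]
By Theorems~\ref{t1} and~\ref{t3}, it suffices to find a root-$n$ consistent estimator and a valid interval of length $O_p(n^{-1/2})$ on each $\cP_f(\nu')$ separately. For use in Theorem~\ref{t3}, the construction below is run inside the evaluation sample. Put $s'=\nu'/p_z$. By lowering the smoothness indices we may assume $1/4<s<1/2$, $s'\le s$ and $s+s'>1/2$. Condition on a preliminary estimator in $\Omega_f$.

We replace $\widehat t$ in \eqref{dr} by
\[
\widehat t_f=\MM_{f'}(A\widehat f)+\MM_f(\widehat u)-\PP(\widehat u\widehat f),
\]
where $\widehat u$ estimates $u_0=\zeta_f(Z)\T V$ from other blocks. Given the fits, its mean is $t_0-\ip{f-\widehat f}{Af'-\widehat u}$. We treat one coordinate at a time, so $A$, $u_0$ and $\widehat u$ are now scalar. By the definition of $\zeta_f$,
\begin{equation}\label{orth}
\E_1\{\dot fV(Af'-u_0)\mid Z\}=0 .
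\end{equation}

\emph{Construction of $\widehat u$.} Let $\mathbf b$ stack the vectors $k_J^{1/2}b_I$, $I\in\cD_J$. Let $d_1,d_2,\ldots$ be independent fits \eqref{fit} with $\dot\Gamma$ in place of $\Gamma$. The proof of Proposition~\ref{p1}(i) and (ii) uses only that the function expanded in \eqref{fit} is smooth. So the $d_i$ satisfy (i) and have mean $\bar d=\dot f+O(m^{-s})$. The matrix $H=\E_1(\bar d\,\mathbf b\mathbf b\T)$ is block diagonal, with eigenvalues in an interval $[c,C_0]$. Starting from $y_0=0$, iterate
\[
y_i=y_{i-1}+C_0^{-1}\big\{\MM_{f'}(Ad_i\mathbf b)-\PP(d_i\mathbf b\,\widehat u_{i-1})\big\},\qquad
\widehat u_i=\mathbf b\T y_i ,
\]
taking the averages over $B$ new blocks at each step. Let $\widehat u$ be the result after $\lceil\log^2n\rceil$ steps. This uses $O(n/\log n)$ subjects.

\emph{Mean.} Put $O=\mathrm{Id}-H/C_0$, a matrix of norm at most $1-c/C_0$. Then
\[
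\E y_i=(\mathrm{Id}-O^i)H^{-1}\ip{\bar dAf'}{\mathbf b}.
\]
Each block of $\ip v{\mathbf b}$ has length at most $Ck_J^{-1/2}\|v\|_\infty$. Hence the functions $\E\widehat u_i$ are uniformly bounded, and the projection $\mathcal Qv=\mathbf b\T H^{-1}\ip{\bar dv}{\mathbf b}$ is bounded in the supremum norm. The mean $\bar u=\E\widehat u$ is within $C/n$ of $\mathcal Q(Af')$. By \eqref{orth}, $\|\mathcal Q(Af'-u_0)\|_\infty\le Cm^{-s}$. By Taylor approximation of $\zeta_f$, $\|\mathcal Qu_0-u_0\|_\infty\le Cm^{-s'}$. Therefore
\begin{equation}\label{ubias}
\|\bar u-u_0\|_\infty\le Cm^{-s'} .
\end{equation}

\emph{Variance.} We have $y_i-\E y_i=\sum_{j\le i}O^{i-j}\varepsilon_j$, where the $\varepsilon_j$ are martingale differences. The sampling variance and Proposition~\ref{p1}(i) for $d_j$ give, for any fixed vector $a$,
\[
\E\{(a\T\varepsilon_j)^2\mid\text{past}\}\le C\big\|(1+|\widehat u_{j-1}|)\,a\T\mathbf b\big\|^2/(Bm).
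\]
Put $S_i=\max_{j\le i}\sup_x\E\widehat u_j(x)^2$. Since $\|a\T\mathbf b\|\le C|a|$, summing a geometric series gives
\[
\Var(a\T y_i)\le C|a|^2(1+S_{i-1})/(Bm).
\]
Taking $a=\mathbf b(x)$, for which $|a|^2\le Cm$, yields $S_i\le C+C(1+S_{i-1})/B$. So $S_i\le C$ for all $i$ by induction, and $\E\|\widehat u-\bar u\|^2\le C/B$. Taking $a=\ip v{\mathbf b}$, for which $|a|\le C\|v\|$, yields $\Var\ip v{\widehat u}\le C\|v\|^2/(Bm)$.

\emph{The remainder.} As in \eqref{three},
\[
\ip{f-\widehat f}{Af'-\widehat u}=\ip{e_f}{Af'-\bar u}-\ip{\widehat f-\bar f}{Af'-\bar u}-\ip{f-\widehat f}{\widehat u-\bar u}.
\]
By Proposition~\ref{p1}(ii), $e_f$ is within $Cm^{-2s}$ of $\dot fV\T(\theta-\bar\theta)(Z)$. So \eqref{orth} and \eqref{ubias} bound the first term by $Cm^{-s-s'}=o(a_n)$. They also give $|\ip{(Af'-\bar u)\dot f}{b_I}|\le Cm^{-s'}/k_J$. By Proposition~\ref{p1}(iii), the second term then has second moment at most $C/(B^2m)$. The third has second moment at most $C\E\|f-\widehat f\|^2/(Bm)\le C/(B^2m)$. The remainder is thus $O_p(a_n)$. Since $\widehat u$ is within $O_p(B^{-1/2})$ of the bounded function $\bar u$ in $L_2$, Lemma~\ref{wald} applies and completes the proof.
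\end{proof}

\end{document}
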